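\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\nm}[1]{\overline{#1}}
\newcommand{\chol}{\textnormal{\textsc{SparseCholesky}}}
\newcommand{\csamp}{\textnormal{\textsc{CliqueSample}}}

\title{Approximate Gaussian Elimination for Laplacians\\ -- An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kyng and Sachdeva proved that Gaussian elimination in random order, with each
fill-in clique replaced by a few random edges, computes a sparse approximate
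Cholesky factorization of a Laplacian in nearly linear time. We give a short
proof of their theorem, with the same algorithm, parameters and guarantees.
Earlier proofs go through tail bounds for matrix martingales, which in turn
rest on Lieb's concavity theorem or the Golden--Thompson inequality. Our proof
uses none of these. It is an induction on the number of remaining vertices,
driven by one estimate that comes from differentiating the trace exponential
twice.
\end{abstract}

\section{Introduction}

A Laplacian is a symmetric matrix whose rows sum to zero and whose
off-diagonal entries are non-positive. It encodes an undirected weighted
graph, and linear systems $Lx=b$ in Laplacians come up in scientific
computing, in learning on graphs, and in network flow algorithms. Spielman and
Teng~\cite{ST04} showed that such systems can be solved in nearly linear time.
Kyng and Sachdeva~\cite{KS16} later achieved this with a randomized form of
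Gaussian elimination that takes only a few lines to state. The purpose of this
paper is to give that algorithm an equally simple analysis.

\paragraph{Cholesky Factorization.}
Eliminating a variable from a Laplacian system deletes a vertex from the graph
and joins its neighbors by a weighted clique. Eliminating all the variables
gives $L=P\cL\cD\cL^\top P^\top$, with $P$ a permutation matrix, $\cL$ lower
triangular and $\cD$ diagonal. The cliques can make $\cL$ dense. The algorithm
\chol{} of~\cite{KS16} avoids this as follows. It splits every edge into
$O(\log^2 n)$ parallel copies and eliminates the vertices in random order.
When it removes a vertex with $d$ incident edges, it inserts at most $d$
random edges in place of the clique.

\paragraph{Our Results.}
We give a new proof of the main theorem of~\cite{KS16}. The precise version,
for general accuracy and failure probability, is Theorem~\ref{thm:main}.

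\begin{theorem}[Kyng and Sachdeva]\label{thm:intro}
Let $L$ be the Laplacian of a connected graph with $n$ vertices and $m$ edges.
In expected time $O(m\log^3 n)$, \chol{} produces a factorization
$Z=P\cL\cD\cL^\top P^\top$ in which $\cL$ has $O(m\log^3 n)$ non-zero entries
in expectation. With probability $1-1/\mathrm{poly}(n)$,
\[
 \tfrac12 L\preceq Z\preceq \tfrac32 L .
\]
\end{theorem}

Here $A\preceq B$ means that $B-A$ is positive semidefinite (PSD). A fast
solver follows as in~\cite{KS16}, since the iteration
$x\leftarrow x-\frac12 Z^+(Lx-b)$ multiplies the $L$-norm of the error by at
most $2/3$.

\paragraph{Technical Contributions.}
The main idea is to work with the sampled edges as PSD matrices, without
centering them. If $0\preceq Y\preceq rI$, then the scalar function
$f(t)=\tr e^{H+tY}$ satisfies
\[
 0\le f''\le rf' .
\]
Integrating these inequalities traps $\tr e^{H+tY}$ between two \emph{affine}
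functions of $Y$. An expectation passes through the upper one, and the lower
one carries $\E Y$ back into the exponent. Together they do the job for which
Lieb's theorem is usually invoked. The same upper bound also handles the
random choice of the vertex.

This shows that one elimination increases a trace-exponential potential only
slightly in expectation, as long as the current error is small. We then bound
the probability of eventual failure by a multiple of the current potential,
using induction on the number of remaining vertices. When the current error is
large, the claimed bound exceeds $1$ and needs no proof. This observation takes
the place of a stopped or truncated process.

All the inequalities behind the approximation guarantee are proved here from
calculus and linear algebra. The only result we quote is the alias method for
sampling, which is needed only for the running time.

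\paragraph{Comparison to other analyses.}
The algorithm is due to Kyng and Sachdeva, and so are the facts about it on
which we rely: the samples are unbiased, they stay small because effective
resistance is a metric, and the clique of a random vertex is small on average.
Our contribution is the route from these facts to concentration. We know of
three earlier routes.
\begin{enumerate}
\item The proof in~\cite{KS16} derives a tail bound for ``bags-of-dice''
martingales from Lieb's concavity theorem~\cite{Lie73} and the operator
monotonicity of the logarithm. It applies this bound to a truncated
martingale.
\item Kyng's thesis~\cite{Kyn17} uses the matrix Freedman inequality, whose
proofs need the Golden--Thompson inequality~\cite{Oli09} or Lieb's
theorem~\cite{Tro11}. This route also truncates, and it needs a second
concentration argument to control the quadratic variation. A version for
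directed graphs appears in~\cite{CKK18}.
\item Tropp's lecture notes~\cite{Tro19} (see also the survey~\cite{Tro26})
contain the proof closest to ours. Using Lieb's theorem, they compose a
Bernstein ``corrector'' for the samples with a Chernoff corrector for the
vertex. They then apply a maximal inequality to a stopped martingale.
\end{enumerate}
Like~\cite{KS16,Tro19}, we average over the samples first and over the vertex
second. The general theory that those proofs need for this is replaced here by
Lemmas~\ref{lem:affine} and~\ref{lem:replace}, whose proofs take about half a
page together. Sachdeva and Zhao~\cite{SZ23} analyze a different algorithm,
which eliminates blocks of vertices. They too use the matrix Freedman
inequality, and they note that a simpler analysis costs an extra logarithmic
factor.

\paragraph{Comparison to other matrix concentration arguments.}
The use of the trace exponential as a potential goes back to Ahlswede and
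Winter~\cite{AW02}, and its convexity is classical. Our bound on its second
derivative is also standard. It is an infinitesimal form of the mean value
trace inequality that Mackey et al.~\cite{MJC14} use to prove concentration by
exchangeable pairs. Bounding one derivative by the preceding one and
integrating is familiar from generalized self-concordance~\cite{Bac10}, and
replacing summands one at a time is Lindeberg's device. The statement of
Lemma~\ref{lem:replace} is not new: it follows from the results of
Tropp~\cite{Tro12}, which use Lieb's theorem. We have not seen our derivation
of it elsewhere.

\section{Preliminaries}

\paragraph{Laplacians and Multi-Graphs.}
All graphs are loopless multi-graphs with positive weights, on subsets of
$\{1,\dots,n\}$, where $n\ge2$. Parallel edges are stored and counted
separately. Let $b_{u,v}=\ee_u-\ee_v$, where $\ee_u$ is a standard basis
vector. The Laplacian of an edge of weight $w$ between $u$ and $v$ is the
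$n\times n$ matrix $w\,b_{u,v}b_{u,v}^\top$, and the Laplacian of a graph is
the sum over its edges. We use the same letter for a graph and its Laplacian.

The input $L$ is connected, so its kernel is spanned by the all-ones vector
$\one$. Write $L^+$ for its pseudo-inverse. For a symmetric matrix $A$ with
$A\one=0$, let
\[
 \nm{A}=(L^+)^{1/2}A\,(L^+)^{1/2},
\]
regarded as an operator on the $(n-1)$-dimensional space $\one^\perp$. Then
$\nm L=I$, and $A\preceq B$ is equivalent to $\nm A\preceq\nm B$. We write
$\|\cdot\|$ for the operator norm. An edge is \emph{$1/\rho$-bounded} if its
Laplacian $Y$ satisfies $\nm Y\preceq I/\rho$.

\paragraph{Clique Structure of the Schur Complement.}
Fix a graph $S$ and a vertex $v$. Let the edges at $v$ have weights
$w_1,\dots,w_d$ and other endpoints $u_1,\dots,u_d$, which may repeat. The
star of $v$, its diagonal entry, and its scaled column are
\begin{equation}\label{eq:star}
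 (S)_v=\sum_i w_i\,b_{v,u_i}b_{v,u_i}^\top,\qquad
 \alpha=S(v,v)=\sum_i w_i,\qquad
 c=\frac{S\ee_v}{\alpha}=\frac1\alpha\sum_i w_i\,b_{v,u_i}.
\end{equation}
If $d=0$, all three are taken to be zero. Exact elimination of $v$ replaces
$S$ by the Schur complement $S-\alpha cc^\top=S-(S)_v+C_v(S)$, where
\begin{equation}\label{eq:clique}
 C_v(S):=(S)_v-\alpha cc^\top
 =\sum_{i<j}\frac{w_iw_j}{\alpha}\,b_{u_i,u_j}b_{u_i,u_j}^\top .
\end{equation}
To check the last equality, substitute $b_{u_i,u_j}=b_{v,u_j}-b_{v,u_i}$ and
expand. The two expressions in~\eqref{eq:clique} show that
$0\preceq C_v(S)\preceq(S)_v$. A star is a subgraph, and each edge lies in two
stars, so
\begin{equation}\label{eq:cliquebounds}
 0\preceq C_v(S)\preceq S
 \qquad\text{and}\qquad
 \sum_v C_v(S)\preceq 2S .
\end{equation}

\section{The \chol{} Algorithm}

Figure~\ref{fig:alg} gives the algorithm of~\cite{KS16}, changed only in
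notation.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
$\chol(L,\eps,\delta)$
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Let $\rho=\lceil 12(1+\delta)^2\eps^{-2}\ln^2 n\rceil$. Form $S_0$ from
$L$ by replacing each edge, of weight $w$ say, by $\rho$ parallel edges of
weight $w/\rho$.
\item Choose a uniformly random ordering $v_1,\dots,v_n$ of the vertices.
\item For $k=1,\dots,n-1$: compute $\alpha_k$ and $c_k$ from $S_{k-1}$ and
$v_k$ by~\eqref{eq:star}, and set
\[
 S_k=S_{k-1}-(S_{k-1})_{v_k}+\csamp(S_{k-1},v_k).
\]
\item Set $\alpha_n=0$ and $c_n=\ee_{v_n}$. Return
\[
 P=(\ee_{v_1}\ \cdots\ \ee_{v_n}),\qquad
 \cL=P^\top(c_1\ \cdots\ c_n),\qquad
 \cD=\mathrm{diag}(\alpha_1,\dots,\alpha_n).
\]
\end{enumerate}
$\csamp(S,v)$, in the notation of~\eqref{eq:star}
\begin{enumerate}\setlength{\itemsep}{1pt}
\item For $\ell=1,\dots,d$: draw $i$ with probability $w_i/\alpha$, draw $j$
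uniformly from $\{1,\dots,d\}$, and set
\[
 Y_\ell=\frac{w_iw_j}{w_i+w_j}\,b_{u_i,u_j}b_{u_i,u_j}^\top .
\]
All draws are independent. If $u_i=u_j$, then $Y_\ell=0$ and no edge is
created.
\item Return $Y_1+\dots+Y_d$, as a list of edges.
\end{enumerate}
\end{minipage}}
\caption{The algorithm of Kyng and Sachdeva.}\label{fig:alg}
\end{figure}

The graph $S_k$ has no edge at $v_1,\dots,v_k$. Hence
$\cL(i,k)=c_k(v_i)=0$ for $i<k$, so $\cL$ is lower triangular. It also follows
that $S_{n-1}=0$. The next statement is~\cite[Theorem~3.1]{KS16}. As in that
paper, time is measured in the real RAM model.

\begin{theorem}\label{thm:main}
Let $L$ be the Laplacian of a connected multi-graph with $n$ vertices and $m$
positively weighted edges. Let $\delta>1$ and $0<\eps\le1/2$. With probability
at least $1-2/n^\delta$, the output of $\chol(L,\eps,\delta)$ satisfies
\begin{equation}\label{eq:goal}
 (1-\eps)L\preceq P\cL\cD\cL^\top P^\top\preceq(1+\eps)L .
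\end{equation}
The running time and the number of non-zero entries of $\cL$ both have
expectation $O(\delta^2\eps^{-2}m\log^3 n)$.
\end{theorem}

\section{Analysis of the Algorithm using a Potential Function}

We deduce Theorem~\ref{thm:main} from Lemma~\ref{lem:sample}, on clique
sampling, and Lemma~\ref{lem:affine}, on the trace exponential. These two
lemmas are proved in Sections~\ref{sec:sample} and~\ref{sec:trace}.

\subsection{Clique Sampling and the Error Matrix}

\begin{lemma}\label{lem:sample}
Suppose that every edge of $S$ is $1/\rho$-bounded. Then the independent
samples $Y_1,\dots,Y_d$ drawn by $\csamp(S,v)$ satisfy
\[
 \sum_\ell\E Y_\ell=C_v(S)
 \qquad\text{and}\qquad
 0\preceq\nm{Y_\ell}\preceq I/\rho .
\]
They can be drawn in time $O(d+1)$.
\end{lemma}

The Laplacian of any input edge is $\preceq L$, so the edges of $S_0$ are
$1/\rho$-bounded. By the lemma and induction, the edges of every $S_k$ are
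$1/\rho$-bounded, whatever the random choices.

For $0\le k\le n-1$, define the approximation after $k$ steps and its error by
\[
 L_k=S_k+\sum_{i\le k}\alpha_ic_ic_i^\top,\qquad E_k=\nm{L_k}-I .
\]
Then $E_0=0$ and $L_{n-1}=P\cL\cD\cL^\top P^\top$, so~\eqref{eq:goal} says
exactly that $\|E_{n-1}\|\le\eps$. If step $k+1$ eliminates $v$ and draws the
samples $Y_\ell$, then the definition of $C_v$ gives
\begin{equation}\label{eq:step}
 E_{k+1}=E_k-\nm{C_v(S_k)}+\sum_\ell\nm{Y_\ell}.
\end{equation}

\subsection{Affine Bounds on the Trace Exponential}

\begin{lemma}\label{lem:affine}
Let $H$ and $Y$ be symmetric matrices with $0\preceq Y\preceq rI$, where
$r>0$. Then
\begin{align}
 \tr e^{H+tY}&\ge\tr e^H+t\,\tr(e^HY)
   &&\text{for all real }t,\label{eq:lower}\\
 \tr e^{H+tY}&\le\tr e^H+(t+rt^2)\tr(e^HY)
   &&\text{for }|t|\le1/r.\label{eq:upper}
\end{align}
\end{lemma}

Used together, these bounds let us replace random summands by their means.

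\begin{lemma}\label{lem:replace}
Let $H$ be a fixed symmetric matrix, and let $Y_1,\dots,Y_d$ be independent
random symmetric matrices with $0\preceq Y_\ell\preceq rI$. For $|t|\le1/r$,
\[
 \E\tr\exp\Big(H+t\sum_\ell Y_\ell\Big)
 \le\tr\exp\Big(H+(t+rt^2)\sum_\ell\E Y_\ell\Big).
\]
\end{lemma}

\begin{proof}
Let $g=t+rt^2$. For a single matrix $Y$, take expectations
in~\eqref{eq:upper}, and then apply~\eqref{eq:lower} to $\E Y$ with $g$ in
place of $t$:
\[
 \E\tr e^{H+tY}\le\tr e^H+g\tr(e^H\,\E Y)\le\tr e^{H+g\,\E Y}.
\]
For a sum, use this inequality to replace $tY_\ell$ by $g\,\E Y_\ell$ for
$\ell=1,\dots,d$ in turn. Each time, condition on $Y_{\ell+1},\dots,Y_d$ and
absorb all the other terms into $H$.
\end{proof}

\subsection{Analyzing the \chol{} Algorithm by Induction}

Define
\[
 \theta=\sqrt{\rho/3},\qquad \Phi(E)=\tr e^{\theta E}+\tr e^{-\theta E}.
\]
Note that $\Phi(0)\le2n$ and $\Phi(E)\ge e^{\theta\|E\|}$. Let $\E_k$ denote
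expectation conditional on the first $k$ steps, that is, on $v_1,\dots,v_k$
and the samples drawn for them. Under this conditioning, $v_{k+1}$ is uniform
among the $n-k$ remaining vertices.

\begin{lemma}\label{lem:onestep}
Let $N=n-k\ge2$. Whenever $\|E_k\|\le1/2$, we have
\[
 \E_k\,\Phi(E_{k+1})\le\Big(1+\frac{3}{2N}\Big)\Phi(E_k).
\]
\end{lemma}

\begin{proof}
Write $v=v_{k+1}$ and $K_v=\nm{C_v(S_k)}$. Since
$\nm{S_k}\preceq\nm{L_k}\preceq\frac32I$, the bounds~\eqref{eq:cliquebounds}
give
\[
 0\preceq K_v\preceq\tfrac32I
 \qquad\text{and}\qquad
 \E_k K_v\preceq\tfrac3NI .
\]
Let $t=\pm\theta$, so that $t^2/\rho=1/3$ and $|t|\le\rho$. First fix $v$ and
average over the samples. By~\eqref{eq:step} and Lemma~\ref{lem:sample}, we
may apply Lemma~\ref{lem:replace} with $H=tE_k-tK_v$ and $r=1/\rho$. This
gives the first inequality in
\[
 \E_k\big[\tr e^{tE_{k+1}}\,\big|\,v\big]
 \le\tr e^{tE_k+\frac13K_v}
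 \le\tr e^{tE_k}+\tfrac12\tr\big(e^{tE_k}K_v\big).
\]
The second inequality is~\eqref{eq:upper} with $r=\frac32$ and step
$\frac13$, since $\frac13+\frac32\cdot\frac19=\frac12$. Now average over $v$.
As $e^{tE_k}$ is PSD, the last term has mean at most
$\frac{3}{2N}\tr e^{tE_k}$. Adding the bounds for $t=\theta$ and $t=-\theta$
proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p_k$ be the probability that $\|E_{n-1}\|>\eps$, conditional on the first
$k$ steps. We show by induction on $N=n-k$ that, for every outcome of those
steps,
\begin{equation}\label{eq:induction}
 p_k\le N^2e^{-\theta\eps}\,\Phi(E_k).
\end{equation}
If $\|E_k\|>\eps$, the right side exceeds $1$ and there is nothing to prove.
So assume $\|E_k\|\le\eps\le1/2$. If $N=1$, then $p_k=0$. If $N\ge2$, the
induction hypothesis and Lemma~\ref{lem:onestep} give
\[
 p_k=\E_k\,p_{k+1}
 \le(N-1)^2\Big(1+\frac3{2N}\Big)e^{-\theta\eps}\,\Phi(E_k)
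 \le N^2e^{-\theta\eps}\,\Phi(E_k),
\]
because $1+\frac{3}{2N}\le\big(1+\frac1{N-1}\big)^2$. This
proves~\eqref{eq:induction}. The choice of $\rho$ ensures that
$\theta\eps\ge2(1+\delta)\ln n$. Hence~\eqref{eq:goal} fails with probability
\[
 p_0\le2n^3e^{-\theta\eps}\le2n^{1-2\delta}\le2n^{-\delta}.
\]

The cost is bounded as in~\cite{KS16}. Store each edge in doubly linked lists
at both of its endpoints, with pointers between the two copies. By
Lemma~\ref{lem:sample}, eliminating a vertex with $d$ incident edges then
takes time $O(d+1)$. It creates a column with at most $d+1$ non-zero entries,
deletes $d$ edges, and inserts at most $d$. So every $S_k$ has at most
$\rho m$ edges, and when $N$ vertices remain, the expected value of $d$ is at
most $2\rho m/N$. Since $n\le m+1$, the expected time, including the initial
splitting, and the expected number of non-zero entries are both
\[
 O\Big(\rho m+\sum_{N=2}^n\Big(1+\frac{2\rho m}{N}\Big)\Big)
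 =O(\rho m\log n)=O(\delta^2\eps^{-2}m\log^3n).\qedhere
\]
\end{proof}

Theorem~\ref{thm:intro} is the case of $\eps=1/2$ and constant $\delta$.

\begin{remark}
Connectivity is only a convenience. A sampled edge never joins two components
of the input, so the proof applies to any Laplacian once $\one^\perp$ is
replaced by the range of $L$ and Lemma~\ref{lem:metric} is used within each
component. Isolated vertices add $O(n)$ to the running time.
\end{remark}

\section{Clique Sampling Proofs}\label{sec:sample}

The arguments in this section are known, and we include them so that the proof
is complete. Let $R(u,v)=b_{u,v}^\top L^+b_{u,v}$ be the effective resistance
between $u$ and $v$ in the input graph. The normalized Laplacian of an edge of
weight $w$ between $u$ and $v$ has rank one and trace $wR(u,v)$. So the edge
is $1/\rho$-bounded exactly when $wR(u,v)\le1/\rho$.

\begin{lemma}[see~\cite{KR93}]\label{lem:metric}
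For all vertices $u,v,z$, we have $R(u,z)\le R(u,v)+R(v,z)$.
\end{lemma}

\begin{proof}
Let $x=L^+b_{u,v}$, so that $Lx=\ee_u-\ee_v$. Expanding
$b_{u,z}=b_{u,v}+b_{v,z}$ gives
\[
 R(u,z)=R(u,v)+R(v,z)+2\big(x(v)-x(z)\big).
\]
It is therefore enough to show that $x$ attains its minimum at $v$. Suppose
that $y\ne v$ is a minimizer. The number $(Lx)(y)\ge0$ is a positively
weighted sum of the differences $x(y)-x(y')\le0$ over the neighbors $y'$ of
$y$. So every neighbor of $y$ is a minimizer too. Following a path from $y$ to
$v$ shows that $v$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}, following~\cite{KS16}]
A sample selects the unordered pair $\{i,j\}$, where $i\ne j$, with
probability $(w_i+w_j)/(\alpha d)$. It gives that pair the weight
$w_iw_j/(w_i+w_j)$. Comparing with~\eqref{eq:clique}, we find
$\E Y_\ell=C_v(S)/d$.

Each sample is PSD. By Lemma~\ref{lem:metric} and the hypothesis on $S$,
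\[
 \big\|\nm{Y_\ell}\big\|=\frac{w_iw_j}{w_i+w_j}\,R(u_i,u_j)
 \le\frac{w_iw_j}{w_i+w_j}\Big(\frac1{\rho w_i}+\frac1{\rho w_j}\Big)
 =\frac1\rho .
\]

For the running time we use the alias method~\cite{Wal77,Vos91}. Given a
probability distribution on $d$ items, it builds a table in time $O(d)$, from
which independent samples can be drawn in time $O(1)$ each.
\end{proof}

\section{Trace Exponential Analysis}\label{sec:trace}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Let $A=H+tY$ and $f(t)=\tr e^A$. Differentiate the exponential series term by
term and use $\int_0^1s^a(1-s)^b\,ds=a!\,b!/(a+b+1)!$. This gives the familiar
formula
\[
 \frac{d}{dt}e^A=\sum_{a,b\ge0}\frac{A^aYA^b}{(a+b+1)!}
 =\int_0^1e^{sA}\,Y\,e^{(1-s)A}\,ds .
\]
Taking traces, $f'(t)=\tr(e^AY)\ge0$. Differentiate again, and evaluate the
trace in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_i$:
\[
 f''(t)=\int_0^1\tr\big(e^{sA}Ye^{(1-s)A}Y\big)\,ds
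 =\sum_{i,j}Y_{ij}^2\int_0^1e^{s\lambda_i+(1-s)\lambda_j}\,ds .
\]
Thus $f''\ge0$, so $f(t)\ge f(0)+tf'(0)$. This is~\eqref{eq:lower}.

By convexity of the scalar exponential, the last integral is at most
$(e^{\lambda_i}+e^{\lambda_j})/2$. Also $0\preceq Y\preceq rI$ implies
$Y^2\preceq rY$. Therefore
\[
 f''(t)\le\sum_{i,j}Y_{ij}^2\,e^{\lambda_i}=\tr(e^AY^2)
 \le r\tr(e^AY)=rf'(t).
\]
So $e^{-rt}f'(t)$ is non-increasing. Hence $f'(t)\le e^{rt}f'(0)$ for
$t\ge0$, and the reverse inequality holds for $t\le0$. Integrating from $0$ to
$t$, we obtain in both cases
\[
 f(t)\le f(0)+\frac{e^{rt}-1}{r}\,f'(0).
\]
Since $f'(0)\ge0$ and $e^x-1\le x+x^2$ for $|x|\le1$, this
implies~\eqref{eq:upper}.
\end{proof}

\end{document}
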